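# Sequent Calculi With Preservation of Solutions and Cyclic Variable-Conditions, and Their Gain Over Skolemization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wirth proved that the liberalized δ-rule is sound and preserves solutions when its variable dependencies are acyclic. We reach the same conclusion under a weaker condition, which admits cycles and has a syntactic version with certificates checkable in polynomial time. On one family of sequents, the resulting cut-free proof trees are doubly exponentially smaller than all cut-free trees whose witnesses can be fixed one at a time. On another, they are non-elementarily smaller than the Herbrand disjunctions of every sound Skolem form with one term per quantifier.

## 1 Introduction

This section explains the three notions in the title, and §2 fixes the notation. In §3 we generalize choice-conditions. The calculus and the main theorem follow in §4, and the comparison of proof sizes in §5. All proofs are collected in §7, after the conclusion.

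### 1.1 Preservation of Solutions

In a free-variable calculus, a γ-step removes an existential quantifier in favor of a variable to be instantiated later. A δ-step removes a universal quantifier in favor of a variable that stands for a potential counterexample. The calculus *preserves solutions* if a substitution that closes a proof also makes the input true.

The main result of Wirth (1998, §5) establishes this for the liberalized δ-rule, without Skolem functions. Each variable introduced by a δ-step receives a *choice-condition*, a formula that it is to falsify if it can. A *variable-condition* records what this choice depends on, and a substitution is admitted only if it creates no cycle. We keep the conclusion of this result and weaken its hypothesis in two ways.

### 1.2 Cyclic Variable-Conditions

The δ-rule has been liberalized repeatedly, cf. Hähnle & Schmitt (1994), Beckert et al. (1993), Baaz & Fermüller (1995), Giese & Ahrendt (1999), and Cantone & Nicolosi Asmundo (2007). These rules introduce terms, so two witnesses never depend on each other. Dependencies among witnesses also remain acyclic in Wirth (2011) and in the calculus LK⁺⁺ of Aguilera & Baaz (2019), cf. Baaz & Gamsakhurdia (2026). Aguilera and Baaz suggest that weaker conditions might give shorter proofs.

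**Example 1.1.** Two γ-steps, an α-step, a β-step, and two δ-steps reduce
$$\exists u\,\exists v\,\big((\forall x\,\neg Q(x,v)\wedge\forall x\,\neg Q(u,x))\vee Q(u,v)\big)$$
to two leaves, containing
$$\neg Q(y,v),\ Q(u,v)\qquad\text{and}\qquad\neg Q(u,z),\ Q(u,v).$$
Here $y$ depends on $v$ and $z$ on $u$. The substitution $\{u\mapsto y,\ v\mapsto z\}$ closes both leaves but creates a cycle.

This cycle is harmless, because both δ-steps now yield the same formula $\neg Q(y,z)$. If we choose the *pair* $(y,z)$ to falsify this formula whenever possible, both steps are correct.

Our first generalization lets a block of variables share one choice-condition. The reason it works is familiar from games with a common payoff: a joint optimum is optimal in each coordinate, cf. Monderer & Shapley (1996).

### 1.3 The Gain Over Skolemization

Omitting arguments of Skolem terms can shorten cut-free proofs non-elementarily, cf. Baaz & Fermüller (1995) and Baaz & Lolić (2023). But there need not be a best set of arguments to omit.

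**Example 1.2.** Consider
$$\forall x\,\big((P(u)\wedge Q(x))\vee(P'(v)\wedge Q'(x))\big).$$
Knowing $v$, we can choose a potential counterexample without knowing $u$: take an $x$ that falsifies the second disjunct, preferably one that falsifies $Q(x)$ as well. Symmetrically, it suffices to know $u$. We cannot ignore both, since $Q$ and $Q'$ may be complementary.

A Skolem form has to settle on one of these options. Wirth (1998, §5) notes a related asymmetry in the strong Skolemization of Nonnengart (1996). Our second generalization lets a choice-condition have *holes*, which may be filled with arbitrary terms and create no dependencies. Their positions may be decided after instantiation, separately for each use of a quantifier. We obtain a single family of sequents on which this beats all sound Skolem forms non-elementarily.

## 2 Basic Notions and Conventions

We use one-sorted first-order logic with $\neg,\wedge,\vee,\exists,\forall$, non-empty universes, and no built-in equality. There are four disjoint infinite sets of variables: γ-variables, δ-variables, bound variables, and holes. The first two kinds are called *free*. Holes occur only in choice-conditions. Terms used in rules contain neither holes nor bound variables.

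A *valuation* assigns elements of a structure to the free variables. A *sequent* is a list of formulas, read disjunctively. The *conjugate* $\overline A$ is $B$ if $A=\neg B$, and $\neg A$ otherwise.

The *γ-formulas* are $\exists xA$ and $\neg\forall xA$. The *δ-formulas* are $\forall xA$ and $\neg\exists xA$. For such a formula $D$ and a term $s$, let $D[s]$ be $A\{x\mapsto s\}$ in the unnegated cases and its conjugate in the negated ones. A *tree for* $\Gamma$ is obtained from the root $\Gamma$ by finitely many steps of the following kinds.

- **α:** Replace $A\vee B$ with $A,B$; or $\neg(A\wedge B)$ with $\overline A,\overline B$; or $\neg\neg A$ with $A$.
- **β:** Replace $A\wedge B$ with $A$ in one child and $B$ in another; likewise $\neg(A\vee B)$ with $\overline A$ and $\overline B$.
- **γ:** For a γ-formula $D$ of the sequent and any term $s$, add $D[s]$.
- **δ:** Replace a δ-formula $D$ with $D[y]$, for any δ-variable $y$.

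The restrictions on δ-steps will be imposed globally in §4. A tree is *closed* if each leaf contains a formula and its conjugate. A function is *elementary* here if it is bounded by a tower of exponentials of fixed height.

## 3 Choice-Conditions With Blocks and Holes

**Definition 3.1 (Entry, Compatibility, Uniformity).** An *entry* $(Y,B)$ consists of a finite non-empty set $Y$ of δ-variables, its *block*, and a formula $B$, possibly with holes. Its *parameters* are the free variables of $B$ outside $Y$.

A valuation $\pi$ is *compatible* with $(Y,B)$ if, for every assignment $\eta$ to the holes, the following holds:

> If $B$ is true under $\pi\uplus\eta$, then $B$ is true under $\pi'\uplus\eta$ for every $\pi'$ that differs from $\pi$ only on $Y$.

The entry is *uniform* if, in every structure, every valuation can be made compatible with it by changing values only on $Y$.

Every entry without holes is uniform. We call an entry *simple* if it has no holes and its block is a singleton. Simple entries are the ones Wirth uses.

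**Definition 3.2 (Choice-Condition).** Write $(Y,B)\prec(Y',B')$ if some variable of $Y$ is a parameter of $(Y',B')$. A *choice-condition* is a finite set $C$ of uniform entries with pairwise disjoint blocks on which $\prec$ is acyclic. The union of its blocks is $\operatorname{dom}C$. A valuation is compatible with $C$ if it is compatible with every entry. The *ancestors* of $y\in\operatorname{dom}C$ are the parameters of its entry and, recursively, their ancestors.

Thus variables may depend on each other cyclically inside a block and through the terms that fill the holes.

Uniformity is a semantic property, so we add a syntactic criterion.

**Definition 3.3 (Good Coloring).** Let $(Y,B)$ be an entry, with $B$ brought into negation normal form and its bound variables renamed apart. A *coloring* makes the variables of $Y$ red, the holes blue, and each bound variable red or blue, such that no atom contains both colors. A literal has the color of its colored variables, if it has any.

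For $\circ\in\{\wedge,\vee\}$, a subformula is *$\circ$-mixed* if it contains a red and a blue literal occurrence whose smallest common superformula has main connective $\circ$. The coloring is *good* if no disjunction has two $\wedge$-mixed arguments and no conjunction has two $\vee$-mixed arguments.

In Example 1.2 the coloring is good if $u$ or $v$ is made a hole, but not if both are.

**Definition 3.4 (Certificate).** A *certificate* for $(Y,B)$ is either

1. a good coloring, or
2. an atom $N$ all of whose variables are parameters, together with certificates for the two entries obtained by replacing $N$ with true and with false and simplifying the truth constants away.

If a formula simplifies to a truth constant, nothing more is required for it.

**Lemma 3.5.** *An entry with a certificate is uniform. A given certificate can be checked in time polynomial in its size and that of the entry.*

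An entry without holes always has a certificate: color all bound variables red.

## 4 The Cyclic Version

**Definition 4.1 (Cover, Proof Forest).** The entry $(Y,B)$ *covers* the δ-step from $D$ to $D[y]$ if $y\in Y$ and there is a substitution $\tau$ of terms for holes such that, for a new δ-variable $z$,
$$D[z]=B\{y\mapsto z\}\tau .$$
The terms of $\tau$ may contain any free variables other than $z$, including $y$.

A *proof forest* $(F,C)$ consists of a finite set $F$ of trees and a choice-condition $C$ whose entries cover all δ-steps of $F$. We call $C$ a *cover* of $F$. It is *certified* if each entry comes with a certificate.

We use Wirth's three operations on forests.

- **Hypothesizing** adds a tree with one node.
- **Expansion** applies a rule of §2 to a leaf.
- **Instantiation** applies a substitution for γ-variables to all trees.

An operation is permitted whenever the resulting trees have a cover. The new cover may have other blocks and holes than the old one. Instantiation also acts on the roots, so the root of a tree is the hypothesized sequent with the computed answer inserted.

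**Theorem 4.2 (Soundness and Preservation of Solutions).** *Let $(F,C)$ be a proof forest and $t\in F$ a tree for $\Gamma$. In every structure:*

1. *Every valuation that is compatible with $C$ and satisfies the leaves of $t$ satisfies $\Gamma$.*
2. *There is a map $\xi$ that turns each valuation $\pi$ into one compatible with $C$, changing values only on $\operatorname{dom}C$. For $y\in\operatorname{dom}C$, the value $\xi(\pi)(y)$ depends only on the $\pi$-values of the ancestors of $y$ outside $\operatorname{dom}C$.*
3. *If $t$ is closed, then $\Gamma$ is true under $\xi(\pi)$ for every $\pi$. If, in addition, no variable of $\operatorname{dom}C$ occurs in $\Gamma$, then $\Gamma$ is true under every valuation.*

**Lemma 4.3.** *Let $(F,C,R,<)$ be a strong proof forest generated with the α-, β-, γ-, and liberalized δ-rules of Wirth (1998, §5). Then the simple entries $(\{y\},C(y))$ form a cover of $F$. Moreover, $z<y$ for every δ-variable $z$ that is an ancestor of $y$.*

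For that calculus, part 1 of Theorem 4.2 is Wirth's strong invariant condition, and parts 2 and 3 give his solutions together with their dependency restrictions. The eigenvariable conditions of LK⁺⁺ likewise yield a cover by simple entries.

Blocks need not be guessed. When unification creates a cycle, it suffices to unify the formulas along it.

**Lemma 4.4 (Most General Substitutions).** *Let $F$ have $n$ δ-steps, with pairwise distinct variables, and let finitely many pairs of atoms be given. Consider the substitutions $\sigma$ for γ-variables that unify these pairs and for which $F\sigma$ has a cover without holes. If there is one, there is a most general one. At most $n+1$ unification problems suffice to find it or to detect failure.*

The next theorem shows how far the conditions of §3 are forced.

**Theorem 4.5 (Sharpness).**

1. *If $(\{y\},B)$ is not uniform, then some invalid formula not containing $y$ has a closed tree whose only δ-step is covered by this entry.*
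2. *Let $B$ contain no quantifier, no function symbol, and no predicate symbol twice. Then $(\{y\},B)$ is uniform if and only if it has a good coloring.*
3. *Consider finitely many entries $(Y_i,\neg P_i(\bar v_i))$ with disjoint blocks and distinct predicate symbols, where $\bar v_i$ is a list of δ-variables that includes $Y_i$. If $\prec$ has a cycle on them, they cover all δ-steps of a closed tree for an invalid sentence.*

## 5 Two Separations

We first compare with calculi that choose their witnesses one after another. The definition is semantic, so it does not matter how such a calculus recognizes that a dependency can be ignored.

**Definition 5.1 (Sequential Tree).** For a δ-variable $y$, let $\mathrm{Crit}(y)$ be the conjunction of the implications $D[y]\to D$ over all δ-steps of the tree that use $y$. The tree is *sequential* if the variables of its δ-steps can be listed as $y_1,\dots,y_k$ such that each formula
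$$\exists y_1\dots\exists y_i\,\forall y_{i+1}\dots\forall y_k\ \mathrm{Crit}(y_i)$$
is valid.

If a tree has a cover whose blocks are singletons, then listing the variables along $\prec$ shows that it is sequential, with or without holes. This includes the trees of Wirth's calculus and those obeying the conditions of LK⁺⁺.

**Theorem 5.2 (Gain by Blocks).** *For each $n\ge2$ there is a sentence $E_n$, of size polynomial in $n$, such that:*

1. *$E_n$ has a closed tree with $7n-1$ steps and a cover without holes.*
2. *Every closed sequential tree for $E_n$ has at least $2^{2^{n-1}}$ leaves.*

**Definition 5.3 (Sound Skolem Form).** Let $\Gamma$ be a sequent of prenex sentences. A *Skolem form* of $\Gamma$ results from deleting each universal quantifier and replacing its variable with a term. This term may contain the preceding existential variables and any old or new function symbols.

The form is *sound* if every structure for the old signature has an expansion in which the images of all false sentences of $\Gamma$ are still false.

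The *Herbrand complexity* of a sequent of existential sentences is the least number of ground instances of their matrices whose disjunction is a tautology.

A Skolem form is sound whenever every structure can be expanded to satisfy its Skolem axioms. The definition permits omitted arguments, nested terms, and shared symbols, and it does not require the form to be computable.

**Theorem 5.4 (Gain by Holes).** *There are sequents $\Gamma_n$ of prenex sentences and a non-elementary function $N$ such that:*

1. *$\Gamma_n$ has a closed tree with a certified cover, where the total number of symbols in tree, cover, and certificates is elementary in $n$.*
2. *Every sound Skolem form of $\Gamma_n$ has Herbrand complexity at least $N(n)$.*
3. *Every closed tree for $\Gamma_n$ with a cover by simple entries has at least $N(n)$ nodes.*

Separations like the one between parts 1 and 3 go back to Baaz & Fermüller (1995). The new point is part 2, which holds for all sound Skolem forms at once.

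## 6 Conclusion

Preservation of solutions does not require acyclic dependencies among δ-variables. Cycles are safe inside a jointly chosen block and through the holes of a uniform entry. Each of these relaxations shortens proofs, and we know of no earlier δ-rule with either of the properties in Theorems 5.2 and 5.4(2).

The separations concern cut-free proofs, and Theorem 5.2 concerns trees with the binary β-rule. Theorem 5.4(2) assumes one term per quantifier. It does not apply to a rule that may choose a different argument list at each step, whereas Theorem 5.2 applies to any such rule that is sequential. Finally, we have shown that certified covers can be checked efficiently, but not that covers with holes can be found efficiently.

## 7 The Proofs

### Proof of Lemma 3.5

Checking a node of a certificate takes two simplifications or one bottom-up pass through a formula, which gives the time bound.

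For uniformity, fix a structure and values for the parameters. These determine the truth value of each atom $N$ on which the certificate branches. So we may assume that $B$ has a good coloring. Moving all quantifiers to the front keeps the coloring good.

Let $a$ and $b$ range over assignments to the red and to the blue variables. Call a formula *graded* if there are integer-valued functions $g,h$ of finite range such that the formula is true exactly when $g(a)\ge h(b)$. (Such relations are Ferrers relations in the sense of Riguet (1951).)

*Claim: Every subformula of the matrix is graded.*

A literal depends on at most one of $a,b$, so it is graded.

Consider $U\vee U'$. One argument, say $U'$, is not $\wedge$-mixed. Multiply $U'$ out into disjunctive normal form. Any two literal occurrences in one disjunct have a conjunction as their smallest common superformula, so no disjunct has both colors. Hence $U'$ is equivalent to some $U_1(a)\vee U_2(b)$. Take $g,h$ for $U$ by induction, with values in $[-l,l]$. Redefine $g(a):=l$ where $U_1(a)$ holds and $h(b):=-l$ where $U_2(b)$ holds. The new functions grade $U\vee U'$.

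For $U\wedge U'$, dually, we may assume that $U'$ is equivalent to some $U_1(a)\wedge U_2(b)$. Redefine $g(a):=-l-1$ where $U_1(a)$ fails and $h(b):=l+1$ where $U_2(b)$ fails. This proves the claim.

Quantifiers preserve gradedness. For a red variable, replace $g$ with its maximum over that variable in the case of $\exists$, and with its minimum in the case of $\forall$. For a blue variable, replace $h$ with its minimum in the case of $\exists$, and with its maximum in the case of $\forall$.

Thus $B$ is true exactly when $g\ge h$, where $g$ depends only on the values of $Y$ and $h$ only on those of the holes. Values for $Y$ that minimize $g$ are compatible. **Q.e.d. (Lemma 3.5)**

### Proof of Theorem 4.2

(1) Let $\pi$ be compatible with $C$. It suffices to show that $\pi$ satisfies an inner node whenever it satisfies its children. For α-, β-, and γ-steps this holds for every valuation.

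Let a δ-step from $D$ to $D[y]$ be covered by $(Y,B)$ with $\tau$ and $z$, so that $D[y]=B\tau$. Suppose that $D[y]$ is true under $\pi$. Let $\eta$ give each hole $v$ the value of $v\tau$ under $\pi$. Then $B$ is true under $\pi\uplus\eta$. By compatibility, $B$ is true under $\pi[y\mapsto a]\uplus\eta$ for every element $a$, with the same $\eta$. Since $z$ is new, this says that $B\{y\mapsto z\}\tau=D[z]$ is true under $\pi[z\mapsto a]$ for every $a$. Hence $D$ is true under $\pi$.

(2) Compatibility with an entry depends only on the values of its block and its parameters. By uniformity, choose for each entry a function from parameter values to compatible block values. Apply these functions in an order extending $\prec$. A later block contains neither a block variable nor a parameter of an earlier entry, so compatibility is never lost. The statement on ancestors follows by induction along this order.

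(3) Every valuation satisfies the leaves of a closed tree. Now apply (1) and (2). **Q.e.d. (Theorem 4.2)**

### Proof of Lemma 4.3

In Wirth's calculus, $C$ is always an $(R,<)$-choice-condition. This means in particular that $<$ is a wellfounded ordering, that $z<y$ for each δ-variable $z\ne y$ of $C(y)$, and that $u\mathrel Ry$ for each γ-variable $u$ of $C(y)$. The first two facts give the acyclicity of $\prec$ and the statement on ancestors.

When a δ-step is made, $C(y)=D[y]$ and $y$ does not occur in $D$. Instantiation preserves the equation. It cannot put $y$ into $D$, since $u\mathrel Ry$ forbids replacing $u$ with a term containing $y$. Hence $D[z]=C(y)\{y\mapsto z\}$ throughout. **Q.e.d. (Lemma 4.3)**

### Proof of Lemma 4.4

Let the step with variable $y$ reduce $D_y$ to $B_y$. Draw an edge from $y$ to $y'\ne y$ if $y$ occurs in $B_{y'}$. A cover without holes exists exactly if

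(a) no $y$ occurs in $D_y$, and

(b) the formulas $B_y$ coincide on each strongly connected component.

Indeed, an entry without holes that covers the step of $y$ forces (a) for $y$ and has the formula $B_y$. Since $\prec$ is acyclic, each component lies within one block. Conversely, under (a) and (b) the components can serve as blocks.

Start with a most general unifier of the given atoms. While (b) fails, apply a most general unifier of the formulas of an offending component. Here bound variables count as constants that may not occur in substituted terms. Edges persist under instantiation, so every substitution of the required kind must unify these formulas, and hence factors through the one computed. Each round reduces the number of distinct formulas $B_y$. At the end, test (a), whose failure also persists under instantiation. **Q.e.d. (Lemma 4.4)**

### Proof of Theorem 4.5

(1) There are a structure and parameter values with the following property. For each value $a$ of $y$ there is an assignment $\eta_a$ to the holes under which $B$ is true at $a$ but false at some other value. For each hole $v$ of $B$, interpret a new function symbol $g_v$ by $a\mapsto\eta_a(v)$. Let $\tau$ replace each $v$ with $g_v(x')$. Then
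$$\exists x'\,\big(\forall x\,(B\{y\mapsto x\}\tau)\ \vee\ \overline{B\{y\mapsto x'\}\tau}\,\big)$$
is false. A γ-step with $y$, an α-step, and a δ-step with $y$ close its tree, and the entry covers this δ-step.

(2) Lemma 3.5 gives one direction. For the other, suppose that there is no good coloring, and use the universe $\{0,1\}$. The literals of $B$ can be interpreted independently. We can therefore reduce $B$ to any chosen literals: make every maximal subformula without a chosen literal true if it is a conjunct, and false if it is a disjunct.

If some literal contains both $y$ and a hole $v$, keep only this literal and let it express $y=v$. Otherwise, keep four literals that violate goodness, and interpret them so that $B$ expresses
$$(y=0\wedge v=0)\vee(y=1\wedge v'=1)\qquad\text{or}\qquad(y=1\vee v=0)\wedge(y=0\vee v'=1),$$
with holes $v,v'$ that may coincide. In each case, if all holes have the value $a$, then $B$ holds exactly for $y=a$. So no value of $y$ is compatible.

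(3) Number the entries of a shortest cycle $1,\dots,q$, where $q\ge2$, such that some $y_i\in Y_i$ occurs in $\bar v_{i+1}$, with indices modulo $q$. Take the existential closure of
$$\bigwedge_{i\le q}\big(\forall x\,\neg P_i(\bar v_i\{y_i\mapsto x\})\vee P_i(\bar v_i)\big).$$
Restore the variables by γ-steps, split the conjunction, and close the $i$-th branch by an α-step and a δ-step with $y_i$. These δ-steps are covered.

On $\{0,1\}$, let $P_i(\bar v_i)$ express $y_i=y_{i-1}$ for $i>1$, and let $P_1(\bar v_1)$ express $y_1\ne y_q$. All the universal disjuncts are false, and the $P_i(\bar v_i)$ are never all true. So the sentence is false. **Q.e.d. (Theorem 4.5)**

### Proof of Theorem 5.2

Let $Q_i$ be a $2i$-ary predicate symbol. For a list $\lambda$ of $i-1$ pairs of terms and a pair $p=(r,s)$, put
$$H(\lambda p):=\big(\forall x\,\neg Q_i(\lambda,x,s)\wedge\forall x\,\neg Q_i(\lambda,r,x)\big)\vee Q_i(\lambda,r,s).$$
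Put $K(p):=H(p)$, and $K(\lambda p):=K(\lambda)\wedge H(\lambda p)$ for non-empty $\lambda$. Let $E_n$ be the existential closure of $K$ applied to $n$ pairs of pairwise distinct variables.

(1) Use $2n$ γ-steps to insert pairs $(y_i,z_i)$ of δ-variables, and $n-1$ β-steps to separate the formulas $H$. Close each branch as in Example 1.1, with one α-step, one β-step, and two δ-steps. The entries $(\{y_i,z_i\},\neg Q_i(y_1,z_1,\dots,y_i,z_i))$ form a cover.

(2) Fix a closed sequential tree for $E_n$.

*Claim 1: For each $\lambda p$, one of the two δ-formulas in $H(\lambda p)$ is nowhere in the tree reduced to $\neg Q_i(\lambda p)$.*

Otherwise $p=(r,s)$, where $r$ and $s$ are the variables of two such δ-steps. Interpret $Q_i$ on $\{0,1\}$ as inequality of its last two arguments. Both δ-formulas are then false, while $\neg Q_i(\lambda,r,s)$ is true whenever $r$ and $s$ have equal values. So equal values falsify both $\mathrm{Crit}(r)$ and $\mathrm{Crit}(s)$. If $r$ and $s$ are the same variable, this contradicts Definition 5.1 at once. If not, giving the later variable the value of the earlier one contradicts the condition for the earlier one. This proves Claim 1.

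Fix such a δ-formula for each $\lambda p$ and call it *safe* for $\lambda p$.

We count paths in the manner of the Prover–Delayer games of Pudlák & Impagliazzo (2000). A formula is *present* once it has occurred on the path. A *run* starts at the root and stops as soon as $H(p)$ and $H(q)$ are present for two distinct single pairs $p,q$. At β-steps it proceeds as follows.

- On the conjunction inside $H(\lambda p)$, it takes the safe conjunct.
- On $K(\lambda)\wedge H(\lambda p)$, it uses the first applicable case:
  - If $H(\lambda q)$ is present for some $q\ne p$, it takes $K(\lambda)$.
  - If $\lambda$ has length $n-1$ and no formula $K(\lambda q)$ has been split earlier on the path, it may take either child. We call this a *fork*.
  - Otherwise, it takes $H(\lambda p)$.

Until the run stops, at most one $H(\lambda p)$ is present for each $\lambda$, including the empty list.

*Claim 2: Every run stops.*

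Otherwise it reaches a leaf without stopping. Only atoms are negated in the tree, so this leaf contains some $Q_i(\lambda p)$ and its negation. The atom comes from $H(\lambda p)$. Its negation comes from a δ-step on the safe conjunct of some present $H(\lambda q)$. Then $q=p$, which contradicts safety.

*Claim 3: Every run passes at least $2^{n-1}$ forks.*

When the run stops, $K(\lambda)$ is present for two lists of length 1. Suppose that $K(\lambda)$ is present and $\lambda$ has length at most $n-2$. It was obtained from some $K(\lambda p)$ while some $H(\lambda q)$ with $q\ne p$ was present, and the latter came from $K(\lambda q)$. So $K$ is present for two extensions of $\lambda$. By induction, $K(\lambda)$ is present for at least $2^{n-1}$ lists of length $n-1$. For each of them some $K(\lambda q)$ was split, and the first such split was a fork.

By Claim 3 there are at least $2^{2^{n-1}}$ runs. Distinct runs diverge at a fork, so they extend to distinct leaves. **Q.e.d. (Theorem 5.2)**

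### Proof of Theorem 5.4

We use the following known result.

> **Fact** (Statman 1979; Orevkov 1982; for the restriction to prenex cuts, Baaz & Leitsch 1999). There are existential sentences $\exists\bar z\,G_n$, with $G_n$ quantifier-free and without equality, whose Herbrand complexity $N(n)$ is non-elementary, and which have LK-proofs of size elementary in $n$ with only prenex cut formulas.

Hiding cuts in prenex formulas, and disabling them by turning Skolem functions into projections, is the method of Baaz & Leitsch (1994). We add the following device. Each cut is offered in several modes, and every sound Skolem form has to give up one mode entirely.

**Step 1: A short tautology.** Take the proof from the Fact in one-sided form. For each cut formula $A$, with free variables $\bar x$, let $A'$ be its prenex dual. Replacing the cuts with $\wedge$- and $\exists$-inferences gives a cut-free proof of the sequent consisting of $\exists\bar z\,G_n$ and the sentences $\exists\bar x\,(A\wedge A')$.

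Number the quantifiers of all cut formulas $j=1,\dots,m$, so that each $A$ has an interval $I_A$ of indices, in prefix order. Quantifier $j$ is existential in one of $A,A'$ and universal in the other. Call its existential variable $u_j$ and its universal variable $y_j$. We call $A$ and $A'$ the two *sides*, so that $u_j$ and $y_j$ lie on opposite sides. Let $\Phi^A$ be the conjunction of the two matrices. Then:

(a) Apart from $\bar x$, each of the two conjuncts of $\Phi^A$ contains variables of its own side only.

(b) An instance of $\Phi^A$ is propositionally unsatisfiable if $y_j$ and $u_j$ receive the same term for every $j\in I_A$.

Skolemize the cut-free proof in the standard way, by substituting Skolem terms for its eigenvariables. Here $y_j$ becomes $f_j$ applied to $\bar x$ and to those $u_i$ with $i\in I_A$, $i<j$, that lie on the side of $y_j$. Replace the remaining free variables with a constant $o$. The size stays elementary.

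Let $\mathcal T$ be the set of terms used in the $\exists$-inferences. By induction on the proof, expanding every existential quantifier into a disjunction over $\mathcal T$ turns each sequent into a tautology. Distributing the conjunctions gives:

(c) The disjunction of all $\mathcal T$-instances of $G_n$ and of the Skolemized $\Phi^A$ is a tautology, of size elementary in $n$.

By (b), we may discard those $A$ for which $I_A$ is empty.

**Step 2: The sequent.** Take new predicate symbols: nullary $S_0,\dots,S_m$, unary $P,Q_0,\dots,Q_m,Z_1,\dots,Z_m$, and an $(m+1)$-ary $O$. For each $j$ take variables $\bar w_j=(w_j^0,\dots,w_j^m)$, all counted on the side of $u_j$, and put
$$W_j:=\neg Z_j(y_j)\vee\Big(O(\bar w_j)\wedge\bigvee_{c=0}^m\big(P(w_j^c)\wedge\neg Q_c(y_j)\big)\Big).$$
For a *mode* $c\in\{0,\dots,m\}$, let $\Phi_c^A$ be $\Phi^A$ with each $u_j$ replaced by $w_j^c$. For $I_A=\{k,\dots,l\}$ define
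$$\Psi^A_{m+1}:=W_k\vee\dots\vee W_l,\qquad\Psi^A_c:=(S_c\wedge\Phi^A_c)\vee(\neg S_c\wedge\Psi^A_{c+1}),$$
$$T_A:=\exists\bar x\ \exists\bar w_k\,\forall y_k\ \dots\ \exists\bar w_l\,\forall y_l\ \Psi^A_0 .$$
Thus $\Psi_0^A$ behaves as $\Phi_c^A$ if $S_c$ is the first true atom among $S_0,\dots,S_m$, and as $\Psi^A_{m+1}$ if none is true. Let $\Gamma_n$ consist of $\exists\bar z\,G_n$, of $\neg S_0\wedge\dots\wedge\neg S_m$, and of all $T_A$.

**Step 3: Proof of (1).** For each mode $c$ and each ground term $r$ headed by some $f_j$, take a δ-variable $y_{c,r}$. For any ground term $s$, let $s^c$ result from replacing each maximal subterm $r$ headed by an $f_j$ with $y_{c,r}$.

For each mode $c$ and each instance $\theta$ of a Skolemized $\Phi^A$ in (c), write $y_j\theta$ for the instantiated Skolem term, and remove the prefix of $T_A$ as follows:

- The γ-steps insert $(\bar x\theta)^c$ for $\bar x$, $(u_j\theta)^c$ for $w_j^c$, and $o$ for $w_j^d$ with $d\ne c$.
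- The δ-step for $y_j$ uses the variable $(y_j\theta)^c$.

For each mode, also generate the translated instances of $G_n$.

The quantifier-free formulas of the resulting sequent form a tautology. If no $S_c$ is true, then $\neg S_0\wedge\dots\wedge\neg S_m$ is true. If $S_c$ is the first true one, then the formulas of mode $c$ behave as the image of (c) under a replacement of atoms by atoms. So at most exponentially many α- and β-steps close the tree.

*The cover.* Consider the δ-step with variable $y=y_{c,r}$, where $r=y_j\theta$. Let $B$ be its result, with one change. Those of the variables $w_i^c$ $(i\le j)$ and $y_i$ $(i<j)$ that lie opposite to $y_j$ are replaced with distinct holes instead of terms.

The formula $B$ is determined by $c$ and $r$. Indeed, $r$ lists the values of $\bar x$ and of the earlier $u_i$ on the side of $y_j$, and these determine the earlier $y_i\theta$ on that side.

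Every δ-variable inserted for an earlier prefix variable is some $y_{c,r'}$. Here $r'$ is either a proper subterm of $r$, or a term $y_i\theta$ with $i<j$ that is no larger than $r$. Order these variables by the size of the term, and then by the index of its head symbol. This shows that $\prec$ is acyclic and that $y$ occurs in $B$ only at the positions of $y_j$. Hence $(\{y\},B)$ covers all steps with variable $y$.

*The certificate.* Branch on $S_0$, in the false case on $S_1$, and so on. This leaves $m+2$ formulas.

If the matrix comes from $\Phi_d^A$, color a bound variable red exactly if it lies on the side of $y_j$. By (a), one conjunct has no blue variable and the other no red one. So the coloring is good.

If the matrix comes from $\Psi^A_{m+1}$, color all bound variables red. The $W_i$ with $i<j$ have no red literal, and those with $i>j$ no blue one. In $W_j$, the only blue literals are the $O$-atom and the $P$-atom of the $c$-th disjunct, and neither contains a red variable. So each connective has at most one argument containing both colors, and the coloring is good.

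Tree, cover, and certificates all have elementary size.

**Step 4: Proof of (2).** Let a sound Skolem form replace each $y_j$ with a term $s_j$. Consider the structure with universe $\{0,1\}\cup(\{1,\dots,m\}\times\{0,\dots,m\})$ in which

- all $S_c$ are false, and all old function symbols have the constant value $0$;
- $P$ holds only of $1$, and $O$ holds exactly of the unit vectors $e_0,\dots,e_m\in\{0,1\}^{m+1}$;
- $Z_j$ holds exactly of the pairs with first component $j$, and $Q_c$ of those with second component $c$.

Here $W_j$ is false exactly if $y_j$ satisfies $Z_j$ and, in case $\bar w_j=e_c$, equals $(j,c)$. Such a $y_j$ always exists, so all $T_A$ are false. By soundness there is an expansion in which every $W_j\{y_j\mapsto s_j\}$ is false for all values of its variables. This has two consequences.

(i) The value of $s_j$ always satisfies $Z_j$. So $s_j$ is headed by a new symbol, and no ground term is an instance of both $s_i$ and $s_j$ for $i\ne j$.

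(ii) At $\bar w_j=e_c$, the value of $s_j$ is $(j,c)$. For $c\ne d$, the vectors $e_c$ and $e_d$ differ only in the coordinates $c$ and $d$, so $s_j$ contains $w_j^c$ or $w_j^d$. Thus $s_j$ omits at most one variable of $\bar w_j$.

There are $m$ terms $s_j$ and $m+1$ modes. By (ii), there is a mode $c$ such that $w_j^c$ occurs in $s_j$ for every $j$.

Define a map $\rho$ on ground terms by
$$\rho(s_j\theta):=\rho(w_j^c\theta),$$
and by $\rho(g(\bar r)):=g(\rho(\bar r))$ on terms that are not instances of any $s_j$. By (i) and the choice of $c$, the term $w_j^c\theta$ is a uniquely determined proper subterm of $s_j\theta$. So $\rho$ is well defined. By (i), it commutes with all old function symbols.

Take a tautological disjunction of ground instances of the Skolem form, and apply $\rho$ to the arguments of all atoms. The result is again a tautology, and instances of $G_n$ remain instances of $G_n$. Now make $S_c$ true and the other $S_d$ false. Then $\neg S_0\wedge\dots\wedge\neg S_m$ is false. Each instance of $\Psi^A_0$ reduces to an instance of $\Phi_c^A$ in which $y_j$ and $w_j^c$ receive the same term for every $j$, and this is unsatisfiable by (b). Hence the instances of $G_n$ alone form a tautology, and there are at least $N(n)$ of them.

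**Step 5: Proof of (3).** Take a closed tree for $\Gamma_n$ with a cover by simple entries. All δ-steps with the same variable $y$ have the same formula $D[z]$. Its atom $Z_j(z)$ determines the index $j$ of the removed quantifier. It also determines the terms inserted for the preceding existential variables, since all of these occur in $\Psi_0^A$.

By recursion along $\prec$, replace $y$ with a new symbol $g_j$ applied to these terms. Replace the remaining free variables with $o$. Every matrix instance in the tree then becomes a ground instance of the ordinary Skolem form of $\Gamma_n$, which is sound.

The disjunction of these instances is a tautology. Otherwise, a falsifying assignment would select a branch on which all quantifier-free formulas are false. That branch could not be closed, since no quantified formula occurs negated. By Step 4, at least $N(n)$ of the instances are instances of $G_n$, and each first appears at a different node. **Q.e.d. (Theorem 5.4)**
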